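# A Short Proof That Epistemic Graph Neural Networks Simulate Directional Algebraic Closure

Claude

*Autonomous unpublished manuscript*

## Abstract

A natural test for a neural reasoning architecture is whether it can reproduce a symbolic algorithm. Khalid and Schockaert showed that their Epistemic Graph Neural Network (EpiGNN) passes this test for directional algebraic closure: for suitable parameters, the relations retained by each layer lie between two consecutive iterates of that algorithm. Their proof is an induction on individual coordinates, with separate arguments for the two inclusions. We give a simpler proof. The network and the algorithm iterate the same monotone map, so their iterates interleave once their starting points do. The argument is self-contained and treats minimum and product pooling together. We also make explicit two conventions about the head entity, and show that the statement is false without them.

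## 1 Introduction

Reasoning about relations often proceeds by elimination. In spatial and temporal calculi, for instance, each path between two entities rules out some relations, and the answer is what survives all paths. The EpiGNN of Khalid & Schockaert (2025) is designed to learn this kind of reasoning. Their main theoretical result (Proposition 2 of their paper, formalised as Proposition 4) states that it can simulate an elimination procedure called *directional algebraic closure*.

The simulation is not step-for-step. Let $X^{(i)}$ be the relations that the algorithm retains after $i$ steps, and $S^{(i)}$ those that the network retains after $i$ layers. The result reads

$$X^{(i)}\supseteq S^{(i+1)}\supseteq X^{(i+1)}.$$

The original proof, which is the only one we know of, follows individual coordinates through two base cases and two inductive arguments. This leaves a conceptual question: *why do the two sequences interleave?*

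The answer is that they are orbits of one monotone map $T$. The network starts with no information, the algorithm starts with the facts that leave the head entity, and a single application of $T$ imposes those facts. Thus $S^{(0)}\supseteq X^{(0)}\supseteq T(S^{(0)})$, and applying $T$ repeatedly gives the result. Our contributions are as follows:

- We prove the simulation result from this observation, for the same knowledge bases, graphs and parameters as in the original, and without using any earlier result.
- We settle what happens at the head entity, where the printed inclusion fails and the printed update can divide by zero.
- We recover the accompanying claims about product pooling, including its numerically stabilised form.

## 2 Reasoning about disjunctive rules

We recall the setting of Khalid & Schockaert (2025). Let $\mathcal R$ be a finite set of relations. Let $\mathcal F$ be a finite set of facts $s(f,e)$, where $s\in\mathcal R$ and $f,e$ belong to a finite set $\mathcal E$ of entities. We view $s(f,e)$ as an edge from $f$ to $e$.

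### 2.1 Rules and consistency

The knowledge base $\mathcal K$ states that the relations are pairwise disjoint and jointly exhaustive. Its remaining rules have the form

$$\bigvee_{t\in r\circ s}t(X,Z)\leftarrow r(X,Y)\wedge s(Y,Z),$$

where $r\circ s$ is a non-empty subset of $\mathcal R$. If no rule has body $(r,s)$, we put $r\circ s=\mathcal R$. Variables range over $\mathcal E$ and may take equal values.

A model assigns exactly one relation to each ordered pair of entities. Hence $\mathcal K\cup\mathcal F$ is *consistent* iff there is a map $\rho:\mathcal E\times\mathcal E\to\mathcal R$ such that

$$\rho(f,e)=s\ \text{ for all } s(f,e)\in\mathcal F,\qquad \rho(x,z)\in\rho(x,y)\circ\rho(y,z)\ \text{ for all } x,y,z\in\mathcal E.\tag{1}$$

### 2.2 Directional algebraic closure

Assume consistency and fix a head entity $h\in\mathcal E$. The algorithm keeps a set $X_e^{(i)}$ of candidates for the relation between $h$ and $e$. It starts from $X_e^{(0)}=\{s\}$ if there is a fact $s(h,e)$, which is then unique, and from $X_e^{(0)}=\mathcal R$ otherwise. Writing $A\diamond s=\bigcup_{r\in A}r\circ s$, its update is

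$$X_e^{(i+1)}=X_e^{(i)}\cap\bigcap_{s(f,e)\in\mathcal F}\big(X_f^{(i)}\diamond s\big).\tag{2}$$

These finite sets decrease, so they stabilise. We call their final values $X_e$.

## 3 Epistemic GNNs as monotone iterations

The simulation uses the forward EpiGNN, with coordinates indexed by $\mathcal R^+=\mathcal R\cup\{\mathit{id}\}$ for a new symbol $\mathit{id}$. Embeddings are probability vectors. We write $\mathbf 1_r$ for the one-hot vector at $r$, and $\operatorname{supp}\mathbf x$ for the set of coordinates where $\mathbf x$ is positive. Initially $\mathbf h^{(0)}=\mathbf 1_{\mathit{id}}$, and $\mathbf e^{(0)}$ is uniform for $e\ne h$.

**Message passing.** The parameters are probability vectors $\mathbf s$ for $s\in\mathcal R$ and $\mathbf a_{rs}$ for $r,s\in\mathcal R^+$, subject to $\mathbf a_{\mathit{id},s}=\mathbf 1_s$. A fact $s(f,e)$ sends $e$ the message $\phi(\mathbf f^{(i)},\mathbf s)$, where

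$$\phi(\mathbf x,\mathbf y)=\sum_{r,s\in\mathcal R^+}x_r\,y_s\,\mathbf a_{rs}.$$

**Pooling.** The next embedding is computed from the multiset consisting of the current embedding and the messages:

$$\mathbf e^{(i+1)}=\psi\big(\{\mathbf e^{(i)}\}\cup\{\phi(\mathbf f^{(i)},\mathbf s)\mid s(f,e)\in\mathcal F\}\big).\tag{3}$$

Here $\psi$ takes the coordinate-wise minimum ($\psi_{\min}$) or product ($\psi_\odot$) and divides it by its $L_1$ norm. The relations retained at $e$ are

$$S_e^{(i)}=\mathcal R\cap\operatorname{supp}\mathbf e^{(i)}.$$

**The head entity.** Pooling never enlarges a support. Whatever the parameters, the update at $h$ therefore either returns $\mathbf 1_{\mathit{id}}$ or divides by zero. Accordingly, we keep $\mathbf h^{(i)}=\mathbf 1_{\mathit{id}}$ for all $i$, and we compare the network with the algorithm at the entities $e\neq h$. The first convention changes no run on which (3) is defined. The original statement mentions neither convention, but it fails if either is dropped (Appendix B).

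**Expressivity.** The result to be proved is the following.

**Proposition 1** (informal; Khalid & Schockaert, 2025). *For suitable parameters and sufficiently many layers, the EpiGNN retains precisely the relations that directional algebraic closure retains.*

The proof uses one map. It acts on families $Y=(Y_e)_{e\ne h}$ of subsets of $\mathcal R$ by

$$T(Y)_e=Y_e\cap X_e^{(0)}\cap\bigcap_{s(f,e)\in\mathcal F,\ f\ne h}\big(Y_f\diamond s\big).\tag{4}$$

In words, $T$ performs step (2), except that the edges leaving $h$ are replaced by the fixed constraints $X_e^{(0)}$. Since $T$ is built from unions and intersections, it preserves entity-wise inclusion. Appendix A gives the formal statement and the complete proof.

## 4 Related work

**Epistemic embeddings.** The closest work is Khalid & Schockaert (2025), to whom the model, the simulation result and the choice of parameters are due. The invariant $\rho(h,e)\in X_e^{(i)}$, which we derive in one line, is the semantic form of their soundness result (their Proposition 3). The use of minimum and product pooling to accumulate knowledge was analysed by Schockaert (2024).

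Our proof also supplies a step that the original omits. The induction hypothesis there concerns only the coordinates in $\mathcal R$, but it is applied to all coordinates, although $\mathit{id}$ remains positive at $h$ and at entities without incoming edges. The second relation in (6) below deals with both cases.

**Constraint propagation.** Passing from non-negative vectors to their supports is a known technique. Dechter & Mateescu (2003) used it to identify the zeros of iterative belief propagation with the deletions made by arc consistency. It is also an instance of the use of semiring homomorphisms in database theory (Green et al., 2007). The treatment of propagation algorithms as iterations of monotone maps was developed by Apt (1999). We borrow both ideas. What we add is the map (4), which absorbs the different initialisations of the network and the algorithm and makes the base case immediate.

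## 5 Conclusions

We have shown that the supports of a suitably parameterised EpiGNN and the iterates of directional algebraic closure are two orbits of one monotone map. Both inclusions of the simulation result follow together, for both pooling operators.

**Limitations.** Like the original result, ours concerns the existence of parameters for the forward model in exact arithmetic. It does not show that training finds them. For the stabilised product (Appendix C), the constants depend on the graph and on the number of layers.

## A Expressivity: Proof of Proposition 1

Put $\mathit{id}\circ r=r\circ\mathit{id}=\{r\}$ for $r\in\mathcal R^+$. Choose $\mathbf s=\mathbf 1_s$, and let $\mathbf a_{rs}$ be uniform on $r\circ s$. These parameters are admissible and depend only on $\mathcal K$.

**Proposition 2.** *Let $\mathcal K\cup\mathcal F$ be consistent and let $\psi$ be $\psi_{\min}$ or $\psi_\odot$. With the above parameters, for all $e\ne h$ and $i\ge0$, the update (3) involves no division by zero, and*

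$$X_e^{(i)}\supseteq S_e^{(i+1)}\supseteq X_e^{(i+1)}.\tag{5}$$

*Proof.* Write $X^{(i)}$ and $S^{(i)}$ for the families indexed by $e\ne h$, and fix $\rho$ as in (1). For each fact $s(f,e)$, the triples $(h,f,e)$ and $(f,f,e)$ give

$$\rho(h,e)\in\rho(h,f)\circ s\qquad\text{and}\qquad s\in\rho(f,f)\circ s.\tag{6}$$

*The algorithm iterates $T$.* We have $\rho(h,e)\in X_e^{(i)}$ for all $e\in\mathcal E$: this holds for $i=0$, and (2) preserves it by (6). For a fact $s(h,e)$, it follows that

$$X_h^{(i)}\diamond s\ \supseteq\ \rho(h,h)\circ s\ \supseteq\ \{s\}\ \supseteq\ X_e^{(i)}.$$

So the terms with $f=h$ in (2) are redundant. Since also $X_e^{(i)}\subseteq X_e^{(0)}$, we get $X^{(i+1)}=T(X^{(i)})$.

*The network iterates $T$.* For now, let the zero vector normalise to itself, so that $\psi$ always intersects supports. The message along $s(f,e)$ is the non-negative combination $\sum_r f^{(i)}_r\mathbf a_{rs}$, so its support is $(\operatorname{supp}\mathbf f^{(i)})\diamond s\subseteq\mathcal R$.

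For $f=h$ this support is $\{s\}=X_e^{(0)}$. For $f\ne h$ it is $S_f^{(i)}\diamond s$. Indeed, if $\mathit{id}\in\operatorname{supp}\mathbf f^{(i)}$ then $f$ has not yet received a message, so $S_f^{(i)}=\mathcal R$, and the extra term $\mathit{id}\circ s=\{s\}$ is contained in $\mathcal R\diamond s$ by (6). Intersecting the supports in (3) gives $S^{(i+1)}=T(S^{(i)})$.

*The iterates interleave.* Since $S_e^{(0)}=\mathcal R$, definition (4) gives $S^{(0)}\supseteq X^{(0)}\supseteq T(S^{(0)})$. Applying the monotone map $T^i$ yields

$$S^{(i)}\supseteq X^{(i)}\supseteq S^{(i+1)}\qquad\text{for all } i\ge 0,$$

which proves (5). In particular $\rho(h,e)\in S_e^{(i)}$, so the zero vector never occurs. ∎

If the algorithm has stabilised after $m$ steps, (5) gives $S_e^{(i)}=X_e$ for all $i>m$. This is Proposition 1.

## B Necessity of the conventions at the head

This appendix is not used in the proof above. It explains why the statement has to be read as in Section 3.

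First, (5) fails at $e=h$ for every parameterisation. We have $\operatorname{supp}\mathbf h^{(1)}\subseteq\{\mathit{id}\}$ and hence $S_h^{(1)}=\emptyset$, whereas $\rho(h,h)\in X_h^{(1)}$.

Second, with the parameters of Appendix A, any edge into $h$ makes (3) divide by zero at $h$. In general, other parameters cannot repair this, even if they may depend on $\mathcal F$.

**Example 1.** Let $\mathcal R=\{p,q,s\}$. Put $q\circ s=\{q\}$ and $r\circ q=\{q,s\}$ for all $r\in\mathcal R$, and let all other compositions be $\mathcal R$. Take

$$\mathcal F=\{q(h,h),\ q(h,f),\ s(f,e),\ s(u,v),\ q(u,w)\}.$$

To see consistency, let $\rho(x,y)=s$ if $x\in\{f,u\}$ and $(x,y)\ne(u,w)$, and let $\rho(x,y)=q$ otherwise. This agrees with $\mathcal F$. As $p$ is unused, a violation of (1) would need $\rho(x,y)=q$ and $\rho(y,z)=\rho(x,z)=s$. That forces $(x,y)=(u,w)$, which is impossible because $\rho(w,z)=q$. The algorithm gives

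$$X_f^{(1)}=X_e^{(1)}=\{q\},\qquad X_w^{(1)}=\{q,s\},\qquad X_v^{(2)}=\mathcal R.$$

Suppose that some parameters make (3) well defined at all entities and satisfy (5) away from $h$. Every message from $h$ equals $\mathbf q$. The loop at $h$ therefore forces $\mathit{id}\in\operatorname{supp}\mathbf q$. Moreover $\operatorname{supp}\mathbf f^{(1)}=\operatorname{supp}\mathbf q$, so (5) forces $q\in\operatorname{supp}\mathbf q$.

Both $\mathbf f^{(0)}$ and $\mathbf f^{(1)}$ are positive at $\mathit{id}$, so the first two messages to $e$ are positive on $\operatorname{supp}\mathbf s$. Hence

$$\operatorname{supp}\mathbf s\subseteq\operatorname{supp}\mathbf e^{(2)}\subseteq\{\mathit{id}\}\cup X_e^{(1)}\subseteq\operatorname{supp}\mathbf q.$$

In each layer, the support of the message from $u$ to $v$ is thus contained in that of the message from $u$ to $w$. This gives the contradiction

$$\mathcal R=X_v^{(2)}\subseteq S_v^{(2)}\subseteq S_w^{(2)}\subseteq X_w^{(1)}=\{q,s\}.$$

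## C Stabilised product pooling

Khalid & Schockaert (2025) also consider the operator $\psi_\varepsilon$ that adds $\varepsilon>0$ to each coordinate of the product before normalising. They remark that the simulation persists when positivity is replaced by a threshold. This operator never divides by zero, so here we apply it at every entity, including $h$.

**Proposition 3.** *Let $\mathcal K\cup\mathcal F$ be consistent, fix a depth $L$, and take the parameters and the sets $S_e^{(i)}$ of Proposition 2. There is a $\delta>0$ such that, for all sufficiently small $\varepsilon>0$, the embeddings computed with $\psi_\varepsilon$ satisfy*

$$\{r\in\mathcal R\mid e_r^{(i)}>\delta\}=S_e^{(i)}\qquad\text{for all } e\ne h \text{ and } i\le L.$$

*Proof.* We compare with a reference run that uses $\psi_\odot$. If no edge enters $h$, this is the run of Proposition 2.

Otherwise the product at $h$ in the first layer is zero, so $\psi_\varepsilon$ makes $\mathbf h^{(1)}$ uniform for every $\varepsilon$. In the reference run we then set $\mathbf h^{(1)}$ to be uniform and use $\psi_\odot$ for all other updates. By Proposition 2 and its proof, $\rho(h,e)\in\operatorname{supp}\mathbf e^{(1)}$ for all $e\in\mathcal E$. By (6) this persists in later layers, so no further product vanishes.

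An entity $e\ne h$ with a fact $s(h,e)$ therefore has support $\{s\}$ from the first layer on, as in Proposition 2. The other entities $e\ne h$ receive no message from $h$. By induction, the reference run thus has the same supports away from $h$ as the run of Proposition 2.

In both cases, every normalisation in the reference run has a positive denominator. By continuity, the embeddings in the first $L$ layers converge to those of the reference run as $\varepsilon\to0$. Take $\delta$ to be half the smallest positive coordinate in layers $0,\dots,L$ of that run. ∎
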